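\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Age of Information with $n$ Identical Non-Preemptive Servers:
Order-Optimal Freezing and the Exact Finiteness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the smallest mean age of information (AoI) that a generate-at-will source can achieve over $n$ identical non-preemptive servers with i.i.d.\ service times and immediate acknowledgments. For every $n$ and every service time distribution $F$, we determine this quantity up to absolute constants, which are large but depend on neither $n$ nor $F$. The upper bound is attained by an adaptive freeze policy, which slows down sampling according to the elapsed service times of the packets in flight. The lower bound holds for all causal policies. As a consequence, a finite mean AoI is achievable if and only if $\int_0^\infty x(1-F(x))^{2-2^{1-n}}dx<\infty$. For a power tail with exponent $\alpha$, this condition reads $\alpha>1+1/(2^n-1)$. We also prove that zero wait needs $\alpha>1+1/n$, and that no freeze duration with a fixed distribution of finite mean lowers this threshold. In terms of the tail exponents that they tolerate, $n$ adaptively frozen servers are therefore worth $2^n-1$ zero-wait servers.
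\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{R}{emote} monitoring and control rely on status updates that cross a network with random delays. The freshness of these updates is commonly measured by the age of information (AoI), which is the time elapsed since the generation of the freshest packet received by the monitor \cite{kaul,survey}. In the generate-at-will (GAW) model, the source chooses its sampling instants. The basic question is how small the mean AoI can be made, and by which policy. For one non-preemptive server, the answer is a threshold policy, and transmitting as soon as the server becomes free is in general suboptimal \cite{lazy,uow,suncyr}.

A source can also use several network paths at once. Packets may then overtake each other, and the state of the system includes the elapsed service time of every packet in flight. For two exponential servers, Akar and Ulukus \cite{au} analyze the zero wait (ZW) policy together with a freeze/preempt policy. The latter suspends sampling for an Erlang distributed time after each transmission and cancels obsolete packets. It reduces the mean AoI by up to $13.6\%$ in their examples. They name more than two servers and non-exponential service times as open directions. Their results also raise the questions of how much can be gained by any policy, and whether a freeze duration with a fixed distribution can realize that gain.

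In this paper, we answer these questions up to absolute constants for $n$ identical servers with an arbitrary service time distribution. The servers are non-preemptive, as in the ZW model of \cite{au} and the freezing model of \cite{feng}. This describes paths from which a packet cannot be recalled. Every transmission then carries the risk of blocking a server for a long time, and the source should take this risk less often when other servers are already blocked.

Our contributions are the following.
\begin{itemize}
\item We define a quantity $\Theta_n$ by iterating a scalar map built from the service time distribution. We prove that the minimum mean AoI lies between two absolute multiples of $\Theta_n$ (Theorem~\ref{thm:main}). The upper bound is achieved by an explicit adaptive freeze (AF) policy. The lower bound holds even for a source that learns each service time as soon as the packet is sent.
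\item We obtain a single integral that gives the order of the minimum mean AoI, up to an additive term of the order of the mean service time. It yields a necessary and sufficient condition for a finite mean AoI (Theorem~\ref{thm:closed}).
\item We find the corresponding condition for ZW, and prove that deterministic freezing, Erlang freezing and age thresholds cannot relax it (Theorem~\ref{thm:lf}). For power tails, the critical exponent is $1+1/n$ for ZW and $1+1/(2^n-1)$ for AF.
\end{itemize}
The finiteness conditions are exact. The constants in Theorem~\ref{thm:main} are far apart and have not been optimized, and we do not identify an exactly optimal policy.

Section~\ref{sec:related} reviews related work. Section~\ref{sec:prel} defines $\Theta_n$ and collects the tools that we use. Section~\ref{sec:model} describes the system and the policies. The theorems are stated and proved in Section~\ref{sec:analysis} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:concl} concludes the paper.

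\section{Related Work}\label{sec:related}
The benefit of waiting in a single-server GAW system was observed in \cite{lazy}. Optimal policies for general service times and age penalties were derived in \cite{uow,suncyr}, and \cite{uow} points out that ZW can be far from optimal under heavy tails. When a single server can be preempted, the elapsed service time is used to decide on preemption \cite{li,moltafet}. In our model nothing is preempted, and elapsed service times govern the use of the other servers.

Parallel servers have mostly been studied with exogenous packet generation. The mean AoI of exponential models is analyzed in \cite{kam,yatespar}, and the AoI distribution of the Erlang loss system in \cite{erlang}. Reference \cite{bedewy} proves that preemptive last-generated first-served scheduling is optimal for exponential service times, and that its non-preemptive version is within an additive gap of optimal for new-better-than-used service times. Reference \cite{talak} shows that heavy-tailed service can reduce AoI when preemption or infinitely many servers are available.

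Heavy tails in multi-server queues have also been studied for delay. There, additional servers weaken the moment conditions for a finite mean, because a long delay can require several simultaneous long services \cite{sws,foss}. The threshold $1+1/n$ has the same origin. The threshold $1+1/(2^n-1)$ is due to control. It comes from a repeated squaring which resembles the one in balanced allocations \cite{azar}.

The closest works concern dual-server GAW systems. The mean AoI of ZW is obtained in \cite{chen}. Freezing is introduced in \cite{au}. Reference \cite{feng} computes the AoI distribution under deterministic freezing for two non-preemptive servers with discrete phase-type service times, and optimizes the freeze duration numerically. These works evaluate prescribed families of policies. We are not aware of earlier matching upper and lower bounds over all policies for $n\geq2$ non-preemptive servers with arbitrary service times.

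\section{Preliminaries}\label{sec:prel}
Let $Y\geq0$ be a finite random variable with cdf $F$, where $F(0)<1$. Write $\Fb=1-F$ and $m=\E[Y]$, and define
\begin{align}
G(v)=\int_0^vF(x)\,dx=\E[(v-Y)^+],\qquad K(v)=vG(v),\qquad T(u)=\int_u^\infty\Fb(x)\,dx .
\end{align}
For $t>0$, the map
\begin{align}
f_t(v)=v+\frac{K(v)}{t}
\end{align}
is an increasing bijection of $[0,\infty)$. Let $f_t^k$ be its $k$-fold iterate, and let $\phi_k(u,t)$ be the solution $v$ of $f_t^k(v)=u$. In particular, $\phi_0(u,t)=u$. When $m<\infty$, we set
\begin{align}
\theta_k(x)&=\sup\{\phi_k(u,T(u)):\ 0\le u\le x,\ T(u)>0\},\\
R(w)&=\int_0^\infty\Fb(x)\,\theta_{n-1}(x)\,\one\{\theta_{n-1}(x)>w\}\,dx,\\
\Theta_n&=\inf\{w\geq\theta_n(\infty):\ R(w)\le K(w)\},\label{eq:Theta}
\end{align}
with $\inf\emptyset=\infty$. The function $T$ is continuous, and strictly decreasing where it is positive. We denote its inverse by $x(t)$, $0<t\le m$. The substitution $t=T(x)$ turns $\Fb(x)\,dx$ into $dt$.

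The following interpretation is not used in the proofs. To hold the AoI near $v$, the source must send about one packet per $G(v)$ time units. One more server is then held by a packet older than $u$ for about a fraction $T(u)/G(v)$ of the time. During that time, the source can afford to raise its target from $v$ to $f_{T(u)}(v)$. After $n$ such steps no server is left, and the AoI is of order at least $u$. This gives the constraint $w\ge\theta_n(\infty)$. The constraint $R(w)\le K(w)$ adds up the cost of the first step over all time scales.

\begin{lemma}\label{lem:basic}
Let $c\geq1$.
\begin{itemize}
\item[(a)] $G(cv)\geq cG(v)$ and $v-m\le G(v)\le vF(v)$.
\item[(b)] $f_t^k(v)/v$ is nondecreasing in $v$.
\item[(c)] $\phi_k(u,t)$ is nondecreasing in $u$ and $t$, nonincreasing in $k$, and satisfies $\phi_k(cu,ct)\le c\,\phi_k(u,t)$. It is continuous in $t$ and tends to $u$ as $t\to\infty$.
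\item[(d)] If $m<\infty$, then $\theta_n(\infty)>0$, and every $w>\Theta_n$ satisfies $G(w)>0$ and $R(w)\le K(w)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (a) follows from the two expressions for $G$ and the monotonicity of $F$. Part (b) follows by induction from $f_t(v)/v=1+G(v)/t$. The monotonicity claims in (c) are immediate. By (a), $f_{ct}(cv)\geq cf_t(v)$, which gives the scaling inequality and hence continuity in $t$. The limit follows from $0\le u-\phi_k(u,t)\le kK(u)/t$.

For (d), note that $\phi_n(u,t)>0$ for $u>0$, that $R$ is nonincreasing, and that $K$ is nondecreasing. If $G(w)=0$, then $T(u)>0$ and $\phi_n(u,T(u))=u$ for all $u<w$, so that $\Theta_n\geq w$.
\end{IEEEproof}

We use three standard facts.
\begin{itemize}
\item[(F1)] For a Poisson process with intensity measure $\eta$, the expected sum of a nonnegative function over ordered $j$-tuples of distinct points equals its integral against $\eta^{\otimes j}$ \cite[Ch.~4]{last}.
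\item[(F2)] Let a counting process have a bounded stochastic intensity. Given the past at the start of an interval, the probability that the interval contains no point and that the intensity integrates to at least $c$ over it is at most $e^{-c}$. Indeed, the indicator of no point, multiplied by the exponential of the integrated intensity, is a martingale \cite{bremaud}.
\item[(F3)] For $h\geq0$, $p\geq1$ and $\gamma>0$, Hardy's inequality \cite{hlp} states that
\begin{align*}
\int_0^\infty\Big(\int_x^\infty h(z)\,dz\Big)^px^{\gamma-1}dx\le(p/\gamma)^p\int_0^\infty(xh(x))^px^{\gamma-1}dx .
\end{align*}
\end{itemize}
We write $a\asymp b$ if each of $a,b$ is at most an absolute constant times the other.

\section{System Model}\label{sec:model}
A source is connected to a monitor by $n$ servers, all idle at time $0$. Packet $i$ is sampled and placed on an idle server at time $\sigma_i$, where $0=\sigma_0\le\sigma_1\le\sigma_2\le\cdots\le\infty$. We call this a \emph{launch}. The packet is in service during $[\sigma_i,\sigma_i+Y_i)$ and is then delivered and acknowledged. The service times $Y_i$ are i.i.d.\ with cdf $F$, which is known to the source. Service is never interrupted. Several packets may be launched at the same instant, so replication is allowed. The AoI process and the mean AoI are
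\begin{align}
\Delta(s)=s-\max\big(\{0\}\cup\{\sigma_i:\ i\geq1,\ \sigma_i+Y_i\le s\}\big),\qquad
A=\limsup_{H\to\infty}\frac1H\int_0^H\E[\Delta(s)]\,ds .
\end{align}

Let $\mathcal G_i$ be generated by $Y_1,\dots,Y_i$ and by the internal randomness of the source, which is independent of the service times. A policy is \emph{admissible} if each $\sigma_i$ is $\mathcal G_{i-1}$-measurable. It is \emph{causal} if it uses only its internal randomness and the acknowledgments received so far. Causal policies are admissible. We denote the infimum of $A$ over causal policies by $A_n^*$. Two kinds of policies are of particular interest.

\emph{Limited freeze (LF) policies.} A policy is LF if there are i.i.d.\ variables $X_0,X_1,\ldots\geq0$, with finite mean and independent of the service times, such that no server is idle during $[\sigma_i+X_i,\sigma_{i+1})$ for any $i\ge0$. ZW is the case $X_i=0$. The class contains the Erlang and deterministic freezing of \cite{au,feng}, used without preemption. It also contains every policy that launches whenever a server is idle and the AoI has reached a fixed threshold, since $\Delta(s)\geq s-\sigma_i$ on $[\sigma_i,\sigma_{i+1})$.

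\emph{Adaptive freeze (AF) policy.} Assume $m<\infty$ and $\Theta_n<\infty$, and put $w=3\Theta_n$ and $\kappa=120$. Let $x_1(s)\geq\dots\geq x_{N(s)}(s)$ be the elapsed service times of the $N(s)$ packets in service at time $s$. Define the \emph{level}
\begin{align}
W(s)=\max\Big\{w,\ \max_{1\le j\le N(s)}\theta_{n-j}\big(x_j(s)/2\big)\Big\}.\label{eq:level}
\end{align}
Whenever a server is idle, AF launches a packet with intensity $1/G(\kappa W(s))$. Thus AF freezes for an exponential time whose rate is adjusted continuously. It is causal, and it does not use the AoI at the monitor.

\section{Analysis of the Minimum Mean AoI}\label{sec:analysis}
\subsection{Main Results}
All three theorems hold for every $n\geq1$ and every $F$ with $F(0)<1$, in the model of Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
If $m=\infty$, every admissible policy has infinite mean AoI. If $m<\infty$, then
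\begin{align}
2^{-10}\,\Theta_n\le A_n^*\le3\cdot10^7\,\Theta_n .
\end{align}
The lower bound holds for every admissible policy. When $\Theta_n<\infty$, AF satisfies $\E[\Delta(s)]\le3\cdot10^7\,\Theta_n$ for all $s\geq0$.
\end{theorem}

\begin{theorem}\label{thm:closed}
Let $\gamma=2^{1-n}$. Then $A_n^*<\infty$ if and only if
\begin{align}
\int_0^\infty x\,\Fb(x)^{2-\gamma}\,dx<\infty.\label{eq:crit}
\end{align}
Moreover, if $m<\infty$, then
\begin{align}
m+A_n^*\asymp m+\sqrt{Q_n},\qquad Q_n=\int_0^\infty x^\gamma\,T(x)^{1-\gamma}\,\Fb(x)\,dx.\label{eq:Q}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:lf}
Let $m<\infty$. If $\int_0^\infty T(x)^ndx<\infty$, then ZW has finite mean AoI. Otherwise, every LF policy has infinite mean AoI.
\end{theorem}

Evaluating the two integrals for a power tail gives the following.

\begin{corollary}\label{cor:power}
Suppose that $x^\alpha\Fb(x)$ stays between two positive constants for large $x$. Some causal policy has finite mean AoI if and only if $\alpha>1+1/(2^n-1)$. Some LF policy has finite mean AoI if and only if $\alpha>1+1/n$.
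\end{corollary}

\subsection{Lower Bound for All Policies}
Fix an admissible policy. We first bound the AoI over an interval in which only $k$ servers can be used.

\begin{lemma}\label{lem:local}
Fix $i\geq0$ and condition on $\mathcal G_i$, with $\sigma_i<\infty$. Suppose that $n-k$ of the packets $1,\dots,i$ are in service throughout $[\sigma_i,\sigma_i+y)$. Then, for $0<u<y$ with $\Fb(u)>0$,
\begin{align}
\E\Big[\int_{\sigma_i}^{\sigma_i+y}\Delta(s)\,ds\ \Big|\ \mathcal G_i\Big]\geq\frac y{64}\,\phi_k\Big(u,\int_u^y\Fb(x)\,dx\Big).\label{eq:local}
\end{align}
\end{lemma}
\begin{IEEEproof}
All expectations below are conditional on $\mathcal G_i$. Put $h=y/2$, $u_0=u/2$ and $t=\int_{u_0}^h\Fb(x)\,dx$. Consider a window of length $h$ that starts at $\sigma_i+r$, where $0\le r<h$, and measure time from its start.

In the first step, we define a potential. Call a packet $l$ with $0<\sigma_l\le h$ \emph{stuck} if $\sigma_l+Y_l>h$. Given $\mathcal G_{l-1}$, this has probability $q(\sigma_l)$, where $q(s)=\Fb(h-s)$ is nondecreasing. Let
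\begin{align*}
Z(s)=\phi_{k-\ell(s)}(u_0,t),\qquad Z_l=\phi_{k-\ell_l}(u_0,t),
\end{align*}
where $\ell(s)$ counts the stuck packets launched in $(0,s]$, and $\ell_l$ counts the stuck packets of index less than $l$. Since packet $l$ finds an idle server, $\ell_l\le k-1$. The process $Z$ is nondecreasing and at most $u_0$, and $Z_l$ is $\mathcal G_{l-1}$-measurable. A stuck packet $l$ raises $Z$ by $K(Z_l)/t$. Hence, for $0\le a<b\le h$,
\begin{align}
\E\sum_{l:\,a<\sigma_l\le b}K(Z_l)\,q(\sigma_l)\le t\,\E[Z(b)].\label{eq:birth}
\end{align}

In the second step, we relate the potential to the AoI. Let $0<\lambda\le1$ and $a+\lambda u_0\le s\le b$. If $\Delta(s)<\lambda Z(a)$, some packet $l$ satisfies $\sigma_l+Y_l\le s<\sigma_l+\lambda Z(a)$. For this packet $\sigma_l>a$, and so $Z_l\geq Z(a)$. In all cases, therefore,
\begin{align*}
Z(a)\le\frac{\Delta(s)}\lambda+\sum_{l:\,a<\sigma_l\le b}Z_l\,\one\{\sigma_l+Y_l\le s<\sigma_l+\lambda Z_l\}.
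\end{align*}
We multiply by $q(s-\lambda u_0)$, which is at most $q(\sigma_l)$ when the $l$th indicator equals one, and integrate over $s$. Given $\mathcal G_{l-1}$, the integral of that indicator has mean at most $G(\lambda Z_l)\le\lambda G(Z_l)$. With $\tau=\int_a^{b-\lambda u_0}q(s)\,ds$, inequality \eqref{eq:birth} gives
\begin{align}
\tau\,\E[Z(a)]\le\frac1\lambda\int_{a+\lambda u_0}^bq(s-\lambda u_0)\,\E[\Delta(s)]\,ds+\lambda t\,\E[Z(b)].\label{eq:onestep}
\end{align}

In the third step, we iterate \eqref{eq:onestep}. Since $\int_0^{h-u_0}q(s)\,ds=t$, there are points $0=z_0<z_1<\dots\le h-u_0$ with $\int_{z_{j-1}}^{z_j}q(s)\,ds=2^{-j}t$. For $j\geq1$, put
\begin{align*}
\lambda_j=2^{-j-2},\qquad a_j=z_{j-1}+u_0(\lambda_1+\dots+\lambda_{j-1})\le h .
\end{align*}
Apply \eqref{eq:onestep} with $(a,b,\lambda)=(a_j,a_{j+1},\lambda_j)$. The interval that defines $\tau$ is $[z_{j-1},z_j]$ shifted to the right, so $\tau\geq2^{-j}t$. Thus
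\begin{align*}
\E[Z(a_j)]\le2^{j+2}\int\E[\Delta(s)]\,\nu_j(ds)+\tfrac14\E[Z(a_{j+1})],
\end{align*}
where $\nu_j$ is a probability measure on $[0,h]$ that does not depend on $r$. Since $Z$ is bounded and $Z(a_1)=\phi_k(u_0,t)$, we obtain
\begin{align*}
\phi_k(u_0,t)\le\int\E[\Delta(s)]\,\nu(ds),\qquad\nu=\sum_{j\geq1}2^{4-j}\nu_j .
\end{align*}
The measure $\nu$ has mass $16$. Integration over $r\in[0,h)$ shows that the left side of \eqref{eq:local} is at least $(y/32)\phi_k(u_0,t)$. Finally, $t\geq\frac12\int_u^y\Fb(x)\,dx$ because $\Fb$ is nonincreasing, and Lemma~\ref{lem:basic}(c) gives \eqref{eq:local}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:local} with $i=0$ and $k=n$, and let $y\to\infty$. If $m=\infty$, we get $A\geq u/64$ for every $u$, so $A=\infty$. If $m<\infty$, we get
\begin{align}
\theta_n(\infty)\le64A.\label{eq:weak}
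\end{align}
We may therefore assume $m<\infty$ and $0<A<\infty$. In this proof, put $w=1024A$. By \eqref{eq:Theta} and \eqref{eq:weak}, it remains to show that $R(w)\le K(w)$.

Define the nondecreasing function
\begin{align*}
\psi(y)=\sup\{\phi_{n-1}(u,T(u)):\ u\geq0,\ T(u)\geq2T(y),\ T(u)>0\},
\end{align*}
with $\sup\emptyset=0$. Each $u$ in this set satisfies $u<y$ and $\int_u^y\Fb(x)\,dx\geq T(u)/2$. Hence $\psi(y)\le y$. Lemma~\ref{lem:local} with $k=n-1$ and $y=Y_i$, together with Lemma~\ref{lem:basic}(c), gives
\begin{align}
\E\Big[\int_{\sigma_i}^{\sigma_i+Y_i}\Delta(s)\,ds\ \Big|\ \mathcal G_i\Big]\geq\frac{Y_i\,\psi(Y_i)}{128}.\label{eq:window}
\end{align}

Fix $L<\infty$. Call packet $i$ \emph{long} if $\psi(Y_i)>w$ and $Y_i\le L$. Recursively, call it \emph{free} if no packet of smaller index that is both free and long is in service at $\sigma_i$. Being free is $\mathcal G_{i-1}$-measurable, and the service intervals of the free long packets are disjoint. Let $M$ be the expected number of free packets launched in $[0,H]$, and let
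\begin{align*}
\beta_L=\E\big[Y\psi(Y)\one\{\psi(Y)>w,\ Y\le L\}\big].
\end{align*}
Summing \eqref{eq:window} over the free long packets launched in $[0,H]$ gives, as $H\to\infty$,
\begin{align}
M\beta_L\le128\int_0^{H+L}\E[\Delta(s)]\,ds\le128AH+o(H).\label{eq:Mup}
\end{align}

We next bound $M$ from below. At each time $s\in[2A,H]$, either $\Delta(s)\geq2A$, or $\sigma_i+Y_i\le s<\sigma_i+2A$ for some packet $i$. If this packet is not free, then $s\in[\sigma_j,\sigma_j+2Y_j]$ for a free long packet $j$, because $Y_j>w>2A$. Adding the expected lengths of these three sets of times yields
\begin{align*}
H-2A\le\frac H2+o(H)+MG(2A)+\frac{2M\beta_L}w .
\end{align*}
By \eqref{eq:Mup}, the last term is at most $H/4+o(H)$. Hence $MG(2A)\geq H/4-o(H)$. Combining this with \eqref{eq:Mup} gives $\beta_L\le512A\,G(2A)\le K(w)/2$.

Let $L\to\infty$. Since $\psi$ is nondecreasing and $\psi(x(t/2))=\theta_{n-1}(x(t))$ for $0<t\le m$,
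\begin{align*}
\frac{K(w)}2\geq\beta_\infty\geq\int_0^\infty\Fb(y)\,\psi(y)\one\{\psi(y)>w\}\,dy
\geq\int_0^{m/2}\psi(x(t))\one\{\psi(x(t))>w\}\,dt=\frac{R(w)}2 .
\end{align*}
Thus $\Theta_n\le1024A$.
\end{IEEEproof}

\subsection{Adaptive Freeze (AF) Policy}
In this subsection, $w=3\Theta_n<\infty$. We construct AF from a Poisson process of points $(\sigma,\zeta,Y)$ with intensity $d\sigma\,d\zeta\,dF$ on $[0,\infty)\times[0,r_0]\times[0,\infty)$, where $r_0=1/G(\kappa w)$. A point is launched, with service time $Y$, if it finds an idle server and $\zeta\le1/G(\kappa W(\sigma))$. Here the level is computed from the earlier packets. We first bound the level and then the AoI.

\begin{lemma}\label{lem:level}
Let $\Gamma(y)=\sup_s\Pp(W(s)>y)$. Then $\int_0^\infty\Gamma(y)\,dy\le302w$.
\end{lemma}
\begin{IEEEproof}
In the first step, we bound the law of $x_j(s)$. For $1\le i<n$, put
\begin{align*}
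r_i(a)=1/G\big(\kappa\max\{w,\theta_{n-i}(a/2)\}\big)\le r_0 .
\end{align*}
Suppose that the $j$ oldest packets in service at time $s$ have elapsed times $x_1>\dots>x_j$. The $i$th of them has $Y>x_i$. When the $(i+1)$st was launched, the first $i$ were in service with elapsed times at least $x_i-x_{i+1}$. By \eqref{eq:level}, its mark satisfies $\zeta\le r_i(x_i-x_{i+1})$. We count all $j$-tuples of Poisson points with these properties by (F1). It follows that, on $\{N(s)\geq j\}$, the variable $x_j(s)$ has density at most $\Fb(x)\omega_j(x)$, where
\begin{align}
\omega_j(x)=r_0\int_{x_1>\dots>x_{j-1}>x_j=x}\ \prod_{i=1}^{j-1}\Fb(x_i)\,r_i(x_i-x_{i+1})\,dx_1\cdots dx_{j-1}\label{eq:omega}
\end{align}
and $\omega_1=r_0$. This bound does not depend on $s$. A union bound over $j$ gives
\begin{align}
\int_w^\infty\Gamma(y)\,dy\le\sum_{j=1}^n\int_0^\infty\Fb(x)\,\omega_j(x)\,\theta_{n-j}(x/2)\one\{\theta_{n-j}(x/2)>w\}\,dx.\label{eq:union}
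\end{align}
Fix $j$, a point $x$ with $\Fb(x)>0$, and $0<u\le x/2$. Put
\begin{align*}
t=T(u),\qquad\rho=t/G(w),\qquad v_i=\phi_{n-i}(u,t)\quad(0\le i\le n).
\end{align*}
Then $v_0\le w/3$, $v_{i+1}=f_t(v_i)$ and $v_n=u$. We will show that, whenever $v_j>w$,
\begin{align}
G(w)\,v_j\,\omega_j(x)\le6^{-j}\,\theta_{n-1}(x)\one\{\theta_{n-1}(x)>w\}+2wj^32^{-j}\,\one\{T(x)\le jG(w)\}.\label{eq:key}
\end{align}

In the second step, we bound one factor of \eqref{eq:omega}. Let $1\le i<j$ with $v_i>w$, and put
\begin{align*}
I_i=\int_0^\infty\Fb(x+a)\,r_i(a)\,da .
\end{align*}
Since $T$ is nonincreasing, $\theta_{n-i}(a/2)\geq\phi_{n-i}(\min\{a/2,u\},t)$. The range $a\geq2u$ therefore contributes at most
\begin{align*}
\frac t{\kappa G(v_i)}=\frac t{\kappa v_{i+1}}\cdot\frac{f_t(v_i)}{G(v_i)} .
\end{align*}
The range $a<2u$ is the period in which the source has not yet slowed down fully. There we use $\Fb(x+a)\le\Fb(2u)\le t/u$. Let $V=\{v_i,v_i/2,v_i/4,\dots\}\cap(w,\infty)$. Assign to each $a<2u$ the smallest $v\in V$ with $\phi_{n-i}(a/2,t)\le v$. Then $\max\{w,\phi_{n-i}(a/2,t)\}\geq v/2$, and so $r_i(a)\le2/(\kappa G(v))$. Lemma~\ref{lem:basic}(b), applied to $f_t^{n-i-1}$, also gives
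\begin{align*}
a\le2f_t^{n-i}(v)\le2u\,f_t(v)/v_{i+1}.
\end{align*}
The points $a$ assigned to $v$ thus contribute at most $4tf_t(v)/(\kappa v_{i+1}G(v))$. Adding the two ranges,
\begin{align*}
I_i\le\frac{5t}{\kappa v_{i+1}}\sum_{v\in V}\Big(\frac v{G(v)}+\frac vt\Big)\le\frac5{\kappa v_{i+1}}\big(\rho w|V|+2v_i\big),
\end{align*}
where we used $v/G(v)\le w/G(w)$ for $v\ge w$. Since $|V|\le1+\log_2(v_i/w)\le2\sqrt{v_i/w}$ and $\kappa=120$,
\begin{align}
I_i\le\frac16\cdot\frac{v_i}{v_{i+1}}\max\big\{1,\ \rho\sqrt{w/v_i}\big\}.\label{eq:Ii}
\end{align}

In the third step, we multiply these bounds. Choose $J\le j$ with $v_J>w$, so that $J\geq1$. In \eqref{eq:omega}, bound each of $r_0,\dots,r_{J-1}$ by $1/(6G(w))$. The integral of $\Fb(x_1)\cdots\Fb(x_{J-1})$ over the ordered variables $x_1,\dots,x_{J-1}$ is at most $t^{J-1}/(J-1)!$. The subsequent integrals over $x_J,\dots,x_{j-1}$, in this order, are at most $I_J,\dots,I_{j-1}$. The ratios in \eqref{eq:Ii} telescope, and we get
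\begin{align}
G(w)\,v_j\,\omega_j(x)\le6^{-j}\,v_J\,\frac{\rho^{J-1}}{(J-1)!}\prod_{i=J}^{j-1}\max\big\{1,\ \rho\sqrt{w/v_i}\big\}.\label{eq:prod}
\end{align}
Let $J_1\le j$ be the first index with $v_{J_1}>w$. Then $v_{J_1}\le f_t(w)=w(1+1/\rho)$. There are two cases.
\begin{itemize}
\item If $\rho\le1$, take $J=J_1$. The product in \eqref{eq:prod} equals one. If $J=1$, then $w<v_1\le\theta_{n-1}(x)$, which gives the first term of \eqref{eq:key}. If $J\geq2$, the right side of \eqref{eq:prod} is at most $2w\,6^{-j}$, and $T(x)\le t\le G(w)$. This is covered by the second term.
\item If $\rho>1$, take for $J$ the last index not exceeding $j$ with $v_J\le2w\rho^2$. Since $v_{J_1}<2w$, we have $J\geq J_1$. In the product, the factor with $i=J$ is at most $\rho$ and all others equal one. The right side of \eqref{eq:prod} is thus at most $2w\rho^3e^\rho6^{-j}$. Each step that starts at or below $w$ multiplies $v_i$ by at most $1+1/\rho$. Hence $w<v_{J_1}\le(w/3)e^{J_1/\rho}$, which gives $\rho<j$. The bound is therefore at most $2wj^32^{-j}$, and $T(x)\le\rho G(w)\le jG(w)$.
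\end{itemize}
This proves \eqref{eq:key}. We take the supremum over $u$ and insert the result in \eqref{eq:union}. We have $R(w)\le wG(w)$, $\int\Fb(x)\one\{T(x)\le jG(w)\}dx\le jG(w)$ and $\sum_{j\geq1}j^42^{-j}=150$. Consequently $\int_w^\infty\Gamma(y)\,dy\le w/5+300w$, and the lemma follows.
\end{IEEEproof}

We pass from the level to the AoI with a distributional inequality of the ``good-$\lambda$'' type \cite{bg}. The argument must account for the times at which the level is low but all servers are busy.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $y\geq w$, and put $p=F(\kappa y)>0$ and $L=24\kappa y$. Call a packet \emph{quick} if its service time is at most $\kappa y$. Call a time $s$ \emph{calm} if $W(s)\le y$.

Consider a calm time at which all servers are busy, and let $k$ be the number of packets with elapsed time less than $4y$. We claim that
\begin{align}
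kp\geq1/4.\label{eq:kp}
\end{align}
If $T(2y)=0$, then $p=1$ and $k=n$. Otherwise $\phi_k(2y,T(2y))\le y$. This follows from \eqref{eq:level} with $j=n-k$ if $k<n$, and from $\theta_n(\infty)\le w$ if $k=n$. Hence $(1+G(2y)/T(2y))^k\geq2$, and in particular $k\geq1$. Since $G(2y)\le2yp$ and $T(2y)\geq y\Fb(3y)\geq y(1-p)$, we also get $kp\geq(1-p)(\ln2)/2$. Thus $kp\geq\max\{p,(1-p)/3\}\geq1/4$.

Now let $I=[s_0,s_0+L]$, and condition on the Poisson points up to time $s_0$. Suppose that at least half of $I$ is calm. The calm times in $[s_0+4y,s_0+L]$ then have measure at least $3L/8$, so one of the following holds.
\begin{itemize}
\item Those with an idle server have measure at least $L/8$. At such times, quick packets are launched with intensity at least $p/G(\kappa y)\geq1/(\kappa y)$. By (F2), the probability that this case occurs and $I$ contains no quick launch is at most $e^{-3}$.
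\item Those with all servers busy have measure at least $L/4$. A packet counted in \eqref{eq:kp} at such a time was launched in $I$, and it is counted for at most $4y$ time units. So $I$ contains at least $L/(64yp)=45/p$ launches. The probability that this case occurs and none of them is quick is at most $(1-p)^{45/p}\le e^{-45}$.
\end{itemize}
These two probabilities sum to less than $1/8$. By Markov's inequality, the unconditional probability that less than half of $I$ is calm is at most $2\Gamma(y)$.

Suppose that $\Delta(s)>4L$, and put $s_0=s-2L$. Then $s_0>0$ and $\Delta(s_0)>2L$. Moreover, $I$ contains no quick launch, since such a packet would be delivered by time $s$. With $D(z)=\sup_s\Pp(\Delta(s)>z)$ and $z=4L$, we conclude that
\begin{align}
D(z)\le\tfrac18D(z/2)+2\,\Gamma\big(z/(96\kappa)\big).\label{eq:good}
\end{align}
This also holds for $z<96\kappa w$, where the value of $\Gamma$ is one. Integrating \eqref{eq:good} over $[0,b]$ gives $\frac34\int_0^bD(z)\,dz\le192\kappa\int_0^\infty\Gamma(y)\,dy$. Letting $b\to\infty$ and using Lemma~\ref{lem:level},
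\begin{align*}
\sup_s\E[\Delta(s)]\le256\kappa\cdot302w<3\cdot10^7\,\Theta_n .
\end{align*}
\end{IEEEproof}

\subsection{Closed Form and the Finiteness Condition}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:closed}]
Assume first that $m<\infty$. By Lemma~\ref{lem:basic}(a), we have $1+f_t(v)/t\le(1+v/t)^2$ for all $v$, and $f_t(v)/(2t)\geq(v/(2t))^2$ for $v\geq2m$. Iterating these inequalities gives, for $0<t\le m$,
\begin{align}
t^{1-2^{-k}}u^{2^{-k}}-m\le\phi_k(u,t)\le2\max\big\{m,\ t^{1-2^{-k}}u^{2^{-k}}\big\}.\label{eq:sq}
\end{align}
Put $g(t)=t^{1-\gamma}x(t)^\gamma$, so that $Q_n=\int_0^mg(t)\,dt$. By \eqref{eq:sq}, $g(t)\le\theta_{n-1}(x(t))+m$. Every $w>\Theta_n$ thus satisfies $Q_n\le R(w)+wm+m^2\le(w+m)^2$, and so
\begin{align}
\sqrt{Q_n}\le\Theta_n+m.\label{eq:Qlow}
\end{align}

For the other direction, note that $g(t)/t$ is nonincreasing. Hence $tg(t)\le2Q_n$, and \eqref{eq:sq} with $k=n$ gives $\theta_n(\infty)\le2\max\{m,\sqrt{2Q_n}\}$. The same monotonicity gives
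\begin{align*}
g^*(t):=\sup_{t\le t'\le m}g(t')\le2\int_{t/2}^m\frac{g(z)}z\,dz,\qquad\text{and therefore}\qquad\int_0^mg^*(t)\,dt\le4Q_n .
\end{align*}
For $w\geq2m$, \eqref{eq:sq} with $k=n-1$ now yields $R(w)\le2\int_0^mg^*(t)\,dt\le8Q_n$, while $K(w)\geq w^2/2$. Consequently,
\begin{align}
\Theta_n\le\max\{2m,\ 4\sqrt{Q_n}\}.\label{eq:Qup}
\end{align}
Theorem~\ref{thm:main}, \eqref{eq:Qlow} and \eqref{eq:Qup} prove \eqref{eq:Q}.

By Tonelli's theorem,
\begin{align*}
Q_n=\frac\gamma{2-\gamma}\int_0^\infty T(x)^{2-\gamma}x^{\gamma-1}dx .
\end{align*}
Since $T(x)\geq x\Fb(2x)$, the finiteness of this integral implies \eqref{eq:crit}. The converse is (F3) with $h=\Fb$ and $p=2-\gamma$. Finally, if $m=\infty$, then $A_n^*=\infty$ by Theorem~\ref{thm:main}, and (F3) shows that \eqref{eq:crit} fails.
\end{IEEEproof}

\subsection{Zero Wait (ZW) and Limited Freeze (LF) Policies}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:lf}]
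Under ZW, the launch times of the $n$ servers form independent renewal processes. Let $c_0$ bound the expected number of launches of one server in any interval of unit length. For $x\geq2$, the probability that this server has no launch in a given subinterval of $[0,\infty)$ of length $x/2$ is at most
\begin{align*}
c_0\sum_{d\geq0}\Pp(Y\geq x/2+d)\le c_0T(x/2-1).
\end{align*}
If some server has a launch in both $[s-x,s-x/2)$ and $[s-x/2,s]$, then $\Delta(s)\le x$. Thus $\Pp(\Delta(s)>x)\le(2c_0T(x/2-1))^n$ for all $s$, which proves the first claim.

Now fix an LF policy, and assume $\int_0^\infty T(x)^ndx=\infty$. If all servers are busy just after launch $i$, let $B_i$ be the time until the next delivery. Otherwise, let $B_i=0$. The intervals $[\sigma_i,\sigma_i+B_i)$ are disjoint, and $\Delta(\sigma_i+x)\geq x$ for $x<B_i$. We bound the tail of $B_i$ from below.

Let $\mathcal J$ be a set of $n$ positive indices whose largest element is $i$. Let $(\tilde Y_l)_{l\in\mathbb Z}$ be the i.i.d.\ sequence which equals $Y_l$ for positive $l\notin\mathcal J$, and which consists of new independent copies of $Y$ elsewhere. Choose $\delta>0$ with $\Fb(\delta)>0$. Let $N_{l,j}$ count the indices $h$ with $l<h<j$ and $\tilde Y_h>\delta$. An interval of length $\delta$ contains at most $n$ launches with service time above $\delta$, and at most $n$ service times were replaced. Hence $\sigma_j-\sigma_l\geq\delta(N_{l,j}/n-2)$ for $1\le l<j$. Define
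\begin{align*}
U_j=\sup_{d\geq1}\frac1d\sum_{l=j}^{j+d-1}(X_l+\tilde Y_l)+\sup_{l<j}\big(\tilde Y_l-\delta(N_{l,j}/n-2)\big)^+ .
\end{align*}
The law of $U_j$ depends on neither $j$ nor $\mathcal J$. The variable is almost surely finite, by the strong law of large numbers and because $\tilde Y_{j-d}/d\to0$ as $d\to\infty$.

At every time before $\sigma_i$, either the period $X_l$ that follows the latest launch is still running, or all servers are busy. In the second case, a packet outside $\mathcal J$ is in service. Therefore
\begin{align*}
\sigma_i-\sigma_j\le(i-j)\,U_j,\qquad0\le j<i .
\end{align*}
Here the first term of $U_j$ accounts for the indices $j,\dots,i-1$, and the second for the service that remains at time $\sigma_j$ from earlier packets outside $\mathcal J$.

Choose $C>0$ with $\Pp(U_0>C)\le1/(2n)$. The event that $U_j\le C$ for $j=0$ and for all $j\in\mathcal J\setminus\{i\}$ has probability at least $1/2$, and it is independent of $(Y_j)_{j\in\mathcal J}$. Suppose that it occurs, and that $Y_j>x+C(i-j)$ for all $j\in\mathcal J$. Then $\sigma_i\le Ci$, $B_i>x$, and $\mathcal J$ is the set of packets in service just after launch $i$. These events are disjoint for different $\mathcal J$, so
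\begin{align*}
\Pp(B_i>x,\ \sigma_i\le Ci)\geq\frac{\Fb(x)}2\sum_{1\le d_1<\dots<d_{n-1}<i}\ \prod_{r=1}^{n-1}\Fb(x+Cd_r).
\end{align*}
For $n=1$ the sum equals one. For $n\geq2$, we keep only the tuples that have one element in each residue class modulo $n-1$. With $b=Cn$, the sum of $\Fb(x+Cd)$ over all $d\geq1$ in one class is at least $\sum_{l\geq1}\Fb(x+bl)\geq T(x+b)/b$. Hence
\begin{align}
\liminf_{i\to\infty}\Pp(B_i>x,\ \sigma_i\le Ci)\geq\frac{\Fb(x+b)\,T(x+b)^{n-1}}{2b^{n-1}}.\label{eq:Btail}
\end{align}
For every $k$ and $L$,
\begin{align*}
\int_0^{Ck+L}\E[\Delta(s)]\,ds\geq\sum_{i=1}^k\int_0^Lx\,\Pp(B_i>x,\ \sigma_i\le Ci)\,dx .
\end{align*}
We divide by $Ck+L$, let $k\to\infty$ using \eqref{eq:Btail} and Fatou's lemma, and then let $L\to\infty$. This gives
\begin{align*}
A\geq\frac1{2Cb^{n-1}}\int_0^\infty x\,\Fb(x+b)\,T(x+b)^{n-1}dx=\frac1{2b^n}\int_b^\infty T(x)^ndx=\infty .
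\end{align*}
\end{IEEEproof}

\section{Examples}\label{sec:examples}
The first example concerns power tails. Table~\ref{tab:exp} lists the critical exponents of Corollary~\ref{cor:power}. The two rows differ as soon as there are two servers. For $n=2$ and $4/3<\alpha\le3/2$, ZW and every deterministic or Erlang freeze have infinite mean AoI, whereas AF has finite mean AoI. For $\alpha=1.1$, LF policies need $11$ servers and AF needs $4$.

\begin{table}[h]
\caption{A finite mean AoI is achievable if and only if $\alpha$ exceeds the listed value.}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Number of servers & $1$ & $2$ & $3$ & $4$ & $10$\\ \hline\hline
LF policies & $2$ & $3/2$ & $4/3$ & $5/4$ & $11/10$\\ \hline
All causal policies & $2$ & $4/3$ & $8/7$ & $16/15$ & $1024/1023$\\ \hline
\end{tabular}
\label{tab:exp}
\end{table}

The second example has rare long delays, in the spirit of the single-server example of \cite{uow}. Let $Y=1$ with probability $\varepsilon$, and $Y=0$ otherwise. Under ZW, all deliveries occur at integer times, so the mean AoI is at least $1/2$. On the other hand, $m=\varepsilon$ and $Q_n=\varepsilon^{2-\gamma}\int_0^1x^\gamma(1-x)^{1-\gamma}dx$. For fixed $n$ and sufficiently small $\varepsilon$, Theorem~\ref{thm:closed} gives $A_n^*\asymp\varepsilon^{1-2^{-n}}$.

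In the third example, service times are exponential with unit mean, so that $G(v)\le v^2/2$. Let $v=\phi_n(1,e^{-1})\le\Theta_n$. If $v\le1/2$, the iteration must pass from $v$ to at least $2v$ in at most $n$ steps, each of ratio at most $1+2ev^2$. Hence $\Theta_n\geq\min\{1/2,\sqrt{\ln2/(2en)}\}$. Under ZW, $\Pp(\Delta(s)>x)\le((1+x)e^{-x})^n$, and this bound integrates to $O(n^{-1/2})$. Therefore $A_n^*\asymp n^{-1/2}$. With exponential service times, no policy improves on ZW by more than an absolute factor.

Finally, let server $i$ have service times distributed as $Y/\mu_i$. A fast server can imitate a slower one by being treated as busy for longer. The minimum mean AoI thus lies between $A_n^*/\max_i\mu_i$ and $A_n^*/\min_i\mu_i$. In particular, \eqref{eq:crit} remains the exact finiteness condition for servers that differ only in speed.

\section{Conclusions and Future Work}\label{sec:concl}
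We determined, up to absolute constants, the minimum mean AoI of a GAW source over any number of identical non-preemptive servers with arbitrary i.i.d.\ service times. We also found the exact condition for this minimum to be finite. Freezing attains the optimal order when its duration responds to the elapsed service times of the packets in flight. A freeze duration with a fixed distribution of finite mean tolerates no heavier tails than ZW. Adaptation, in contrast, makes the critical tail exponent approach one exponentially fast in the number of servers. Open problems include constants small enough for design purposes, servers with different tail exponents, delayed acknowledgments, and the corresponding characterization when obsolete packets can be preempted.

\end{document}
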